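# Instance Optimality of Multiscale Support Vector Regression on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a function on the unit sphere when each observation is an interval known to contain the function value. The sites and the intervals are arbitrary, and there is no statistical model. We analyze a multiscale support vector regression (SVR) method which fits, at each level, only the sites with locally extreme residuals. For every individual data set, its error is at most a constant times the radius of the set of all functions that agree with the data and have at most twice the norm of the target. One output has this property simultaneously in all $L_q$ norms and for all Besov spaces of continuous functions below a smoothness limit set by the kernel. The method takes $O(\log M)$ levels for $M$ sites, with sparse and uniformly well-conditioned matrices, and further levels do not cause overfitting. As consequences, we obtain recovery below the rounding error from rounded data, and convergence under random noise of fixed size with a vanishing fraction of support vectors.

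**Keywords:** multiscale, support vector regression, optimal recovery, bounded noise, unit sphere

## 1. Introduction

Measurements of the earth's relief, of its potential fields and of the sky are attached to scattered points of a sphere. Compactly supported spherical basis functions (SBFs) suit such data, but no single support radius gives both accuracy and sparse matrices. The multiscale scheme of Floater and Iske (1996) avoids the choice by correcting the residual with ever narrower kernels. Its convergence was proved by Le Gia et al. (2010) on spheres and by Wendland (2010) on bounded domains. Le Gia and Wendland (2014) added a compression step.

For noisy data, Xu et al. (2015) and, on spheres, Zhong et al. (2019) computed the corrections by support vector regression. Its deterministic error analysis goes back to Rieger and Zwicknagl (2009). SVR uses the Vapnik function
$$|t|_\varepsilon=\max\{|t|-\varepsilon,0\},$$
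and the cut-off $\varepsilon$ is set to the noise level $\delta$ in order to prevent overfitting. For quasi-uniform sites, Zhong et al. (2019) bound the $L_2$ error by a geometrically decaying term, a compression error and $C\delta$. The last term is unavoidable for the worst noise. It therefore leaves open what the Vapnik function gains on the data actually at hand, which may determine the target much more accurately than $\delta$.

Optimal recovery supplies the benchmark for this question (see Micchelli and Rivlin, 1977; Plaskota, 1996). Fix a smoothness norm, and let $\operatorname{rad}_q(L)$ be the $L_q$ radius of the set of functions that have norm at most $L$ and agree with the given data. No method can guarantee a smaller error on these data. If the norm is known, the benchmark is nearly attained by minimizing it subject to the data, or by a penalized version of this problem (see Binev et al., 2024). In practice the norm is unknown, and different norms have different minimizers. It is not evident that one function can be nearly optimal for all of them.

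In this paper we show that a multiscale SVR method produces such a function. Its output $f_k$ satisfies
$$\|f-f_k\|_{L_q}\le C\operatorname{rad}_q(2L)\qquad\text{if $f$ agrees with the data and }\|f\|_{B^\beta_{p,r}}\le L. \tag{1}$$
This holds for all $1\le p,q,r\le\infty$, all $L>0$ and all $n/p<\beta<\beta_0$, where $n$ is the dimension and $\beta_0$ can be made as large as desired by the choice of kernel (Theorem 10). The constant is independent of the sites, the tolerances and the noise, and the method uses none of $\beta,p,q,r,L$.

There are two main changes to the algorithm of Zhong et al. (2019). The sites at each level are chosen from the residual, and the Vapnik function is squared. The proof rests on a local form of the minimizing property of SVR. It shows that, up to the approximation error of the target, the corrections decay at a high rate where the data are informative and still decay geometrically everywhere else.

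For exact data at arbitrary sites, Krieg and Sonnleitner (2024, 2025) determined the optimal worst-case error on Sobolev balls in terms of the holes in the point set. Our lower bound extends the device of placing bumps in holes to places where the intervals leave room. Jirak et al. (2014) bounded the error of local polynomial estimators by local extremes of the noise, and derived adaptive minimax rates for one-sided random errors on an interval. The use of agreement with quantized data to improve reconstruction is known from Thao and Vetterli (1994). Residual-driven multiscale methods were recently analyzed by Avesani et al. (2026), Kempf (2026) and Lot and Rieger (2026). Kempf uses the slow variation of a residual on the next finer scale, and so do we. We know of no earlier method with property (1).

Section 2 collects the tools, and Section 3 describes the algorithm. A pointwise error estimate is proved in Section 4, and (1) in Section 5. Section 6 treats rounded observations and random noise.

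## 2. Preliminaries

Let $n\ge2$. Distances on $\mathbb S^n\subset\mathbb R^{n+1}$ are Euclidean, and $B(z,\rho)=\{x\in\mathbb S^n:|x-z|<\rho\}$. The positive constants $c,C$ never depend on the data, the target or the level.

### 2.1 Scaled kernels on $\mathbb S^n$

Let $W$ be continuous on $[0,\infty)$, with $W(0)=1$ and $W=0$ on $[1,\infty)$. For $0<\eta\le1$ put $\Phi_\eta(x,y)=\eta^{-n}W(|x-y|/\eta)$. We assume that, for some $\sigma>n/2$, the Fourier symbols of these kernels satisfy
$$c_1(1+\eta l)^{-2\sigma}\le\widehat\phi_\eta(l)\le c_2(1+\eta l)^{-2\sigma},\qquad l\ge0,\quad 0<\eta\le1. \tag{2}$$
This holds for the Wendland function generating $H^{\sigma+1/2}(\mathbb R^{n+1})$ (see Le Gia et al., 2010). The reproducing kernel Hilbert space of $\Phi_\eta$ is $H^\sigma(\mathbb S^n)$, with norm
$$\|u\|_{\Phi_\eta}^2=\sum_{l,i}|\widehat u_{li}|^2/\widehat\phi_\eta(l),$$
where $\widehat u_{li}$ are the spherical harmonic coefficients of $u$. The reproducing property gives
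$$|u(x)|\le\eta^{-n/2}\|u\|_{\Phi_\eta},\qquad |u(x)-u(y)|\le\omega(|x-y|/\eta)\,\eta^{-n/2}\|u\|_{\Phi_\eta}. \tag{3}$$
Here $\omega(t)=\sup_{t'\le t}(2-2W(t'))^{1/2}$ tends to zero with $t$.

Fix an integer $m>\max\{\sigma,n\}$. Let $D^\alpha$ denote a product of $|\alpha|$ rotation fields $x_i\partial_{i'}-x_{i'}\partial_i$, $i<i'$, and put
$$J_\eta\phi(x)=\max_{|\alpha|\le m}\eta^{|\alpha|}|D^\alpha\phi(x)|.$$
The rotation fields are skew-adjoint and preserve the harmonics of each degree, and their squares sum to the Laplace–Beltrami operator (see Dai and Xu, 2013). Hence
$$\sum_{|\alpha|\le m}\eta^{2|\alpha|}\|D^\alpha u\|_{L_2}^2\asymp\sum_{l,i}(1+\eta l)^{2m}|\widehat u_{li}|^2.$$
This equivalence, the Leibniz rule and interpolation between the orders $0$ and $m$ yield
$$\|\phi\|_{\Phi_\eta}\le C\|J_\eta\phi\|_{L_2},\qquad \|\phi u\|_{\Phi_\eta}\le C\|J_\eta\phi\|_{L_\infty}\|u\|_{\Phi_\eta}. \tag{4}$$

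### 2.2 Local norms

Fix a smooth $\chi:\mathbb R^{n+1}\to[0,1]$ that equals $1$ on the unit ball and is supported in the open ball of radius $2$. Put $\chi_{z,\eta}=\chi((\cdot-z)/\eta)$, and define the local size and local oscillation of $u$ by
$$N_\eta(u;z)=\eta^{-n/2}\|\chi_{z,\eta}u\|_{\Phi_\eta},\qquad O_\eta(u;z)=N_\eta(u-u(z);z).$$
Both are seminorms. By (3) and (4), for $x\in B(z,\eta)$,
$$
\begin{gathered}
|u(x)|\le N_\eta(u;z),\qquad |u(x)-u(z)|\le\min\{1,\omega(|x-z|/\eta)\}\,O_\eta(u;z),\\
O_\eta(u;z)\le CN_\eta(u;z),\qquad N_\eta(u;z)\le O_\eta(u;z)+C|u(z)|.
\end{gathered}\tag{5}
$$

**Lemma 1** *Let $u\in H^\sigma(\mathbb S^n)$ and $0<\mu\le1/4$. With $C$ independent of $\mu$, and with a function $\epsilon_1(\mu)$ that tends to zero as $\mu\to0$, we have*

(a) $N_{\mu\eta}(u;z)\le C\sup_{B(z,2\eta)}|u|+C\mu^{\sigma-n/2}N_\eta(u;z)$,

(b) $O_{\mu\eta}(u;z)\le\epsilon_1(\mu)\,O_\eta(u;z)$.

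**Proof** We prove (a) for all $\mu\le1/2$. Put $\eta'=\mu\eta$ and $g=\chi_{z,\eta}u$, so that $N_{\eta'}(u;z)=N_{\eta'}(g;z)$. Write $g=g_0+g_1$, where $g_0$ contains the harmonics of degree at most $1/\eta'$. For $l>1/\eta'$ we have $1+\eta'l\le2\mu(1+\eta l)$. Thus (2)–(4) give
$$N_{\eta'}(g_1;z)+\|g_1\|_{L_\infty}\le C\eta'^{-n/2}\|g_1\|_{\Phi_{\eta'}}\le C\mu^{\sigma-n/2}N_\eta(u;z).$$
Bernstein's inequality along the orbits of rotations gives $J_{\eta'}g_0\le\|g_0\|_{L_\infty}$. Hence
$$N_{\eta'}(g_0;z)\le C\|g\|_{L_\infty}+C\|g_1\|_{L_\infty},$$
which proves (a). Since $\|g\|_{L_\infty}\le N_\eta(u;z)$, it also proves $N_{\eta'}(u;z)\le CN_\eta(u;z)$.

For (b), assume $u(z)=0$ and apply (a) between the scales $\sqrt\mu\,\eta$ and $\mu\eta$. By (5) and the last inequality,
$$N_{\mu\eta}(u;z)\le C\big(\omega(2\sqrt\mu)+\mu^{(\sigma-n/2)/2}\big)N_\eta(u;z).\qquad\blacksquare$$

The next lemma uses conjugation by a slowly varying weight, an idea familiar from Combes and Thomas (1973). It needs no separation of the centers.

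**Lemma 2** *There is a constant $\Lambda\ge1$ with the following property. Let $z\in\mathbb S^n$ and $w(x)=(1+|x-z|^2/(\Lambda\eta)^2)^{-m}$. For a finite sum $s=\sum_xc_x\Phi_\eta(\cdot,x)$, put $s^w=\sum_xc_xw(x)\Phi_\eta(\cdot,x)$. Then*
$$\|ws-s^w\|_{\Phi_\eta}\le\tfrac12\|s^w\|_{\Phi_\eta}.$$

**Proof** Let $Q(t)=(1+|t|^2)^m$ on $\mathbb R^{n+1}$ and $R_\gamma=\partial^\gamma Q/Q$. Each $R_\gamma$ is bounded together with all its derivatives. Taylor's formula for the polynomial $1/w$ gives
$$w(y)-w(x)=w(x)\sum_{1\le|\gamma|\le2m}\frac{\Lambda^{-|\gamma|}}{\gamma!}R_\gamma\Big(\frac{y-z}{\Lambda\eta}\Big)\Big(\frac{x-y}{\eta}\Big)^\gamma.$$
By (4), $\|ws-s^w\|_{\Phi_\eta}\le C\Lambda^{-1}\max_\gamma\|S_\gamma\|_{\Phi_\eta}$, where $C$ is independent of $\Lambda$ and
$$S_\gamma(y)=\sum_xc_xw(x)\Big(\frac{x-y}\eta\Big)^\gamma\Phi_\eta(y,x).$$
Because of the support of the kernel, the monomial $t^\gamma$ may be replaced here by $t^\gamma\chi(t)=\int\zeta(\lambda)e^{i\lambda\cdot t}\,d\lambda$, with $\zeta$ rapidly decreasing.

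Let $U_\lambda$ be multiplication by $e^{-i\lambda\cdot x/\eta}$ on the complexified Hilbert space. Then $\|U_\lambda\|\le C(1+|\lambda|)^m$ by (4), and $U_\lambda^*\Phi_\eta(\cdot,x)=e^{i\lambda\cdot x/\eta}\Phi_\eta(\cdot,x)$. Therefore
$$S_\gamma=\int\zeta(\lambda)\,U_\lambda U_\lambda^*s^w\,d\lambda,\qquad \|S_\gamma\|_{\Phi_\eta}\le C\|s^w\|_{\Phi_\eta}.$$
It remains to take $\Lambda$ large. $\blacksquare$

### 2.3 Besov spaces on $\mathbb S^n$

Let $\eta_j=\mu^{j-1}$ for $j\ge1$. We abbreviate the subscript $\eta_j$ to $j$. For a bounded function $g\ge0$, the Peetre maximal function is
$$\mathcal M_jg(x)=\sup_y g(y)(1+|x-y|/\eta_j)^{-m}.$$
We call $g$ *$j$-regular* if $\mathcal M_jg=g$, that is, if $g(y)\le(1+|x-y|/\eta_j)^mg(x)$ for all $x,y$. Every $\mathcal M_jg$ is $j$-regular. Sums and maxima of $j$-regular functions are $j$-regular, and $j$-regular functions are $(j+1)$-regular. Also $\mathcal M_{j+1}g\le\mathcal M_jg\le\mu^{-m}\mathcal M_{j+1}g$.

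If $g$ is $i$-regular and $p<\infty$, then $g(y)^p\le C\eta_i^{-n}\int_{B(y,\eta_i)}g^p$. For $j\le i$ it follows that
$$\mathcal M_jg(x)^p\le C\eta_i^{-n}\int g(y)^p(1+|x-y|/\eta_j)^{-mp}\,dy.$$
Consequently, for $i$-regular $g$, $j\le i$ and $1\le p\le\infty$,
$$\|\mathcal M_jg\|_{L_p}\le C(\eta_j/\eta_i)^{n/p}\|g\|_{L_p},\qquad \|g\|_{L_\infty}\le C\eta_i^{-n/p}\|g\|_{L_p}. \tag{6}$$

Let $1\le p,r\le\infty$ and $n/p<\beta<m$. The Besov spaces $B^\beta_{p,r}$ include the Sobolev spaces $H^\beta=B^\beta_{2,2}$ and the Hölder–Zygmund spaces $B^\beta_{\infty,\infty}$. For a sequence of functions write
$$\|(g_j)\|_*=\big\|(\eta_j^{-\beta}\|g_j\|_{L_p})_{j\ge1}\big\|_{\ell_r}.$$

**Lemma 3** *The following hold with constants that may depend on $\mu,\beta,p,r$.*

(a) *If $\phi_j\in C^m(\mathbb S^n)$, then $\|\sum_j\phi_j\|_{B^\beta_{p,r}}\le C\|(J_j\phi_j)\|_*$.*

(b) *Every $f\in B^\beta_{p,r}$ is a sum $\sum_j\phi_j$ with $\phi_j\in C^m(\mathbb S^n)$ and $\|(\mathcal M_jJ_j\phi_j)\|_*\le C\|f\|_{B^\beta_{p,r}}$.*

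**Proof** For every integer $m'>\beta$, $B^\beta_{p,r}$ is the real interpolation space $(L_p,W_p^{m'})_{\beta/m',r}$ (see Triebel, 1992, Chapter 7). By the discrete $J$-method (see Bergh and Löfström, 1976, Chapter 3), its norm is equivalent to the infimum of $\|(g_j)\|_*$ over all decompositions $f=\sum\phi_j$, where $g_j=\sum_{|\alpha|\le m'}\eta_j^{|\alpha|}|D^\alpha\phi_j|$.

Taking $m'=m$ gives (a). For $m'=m+n+1$, the Sobolev embedding on caps gives $J_j\phi_j(y)^p\le C\eta_j^{-n}\int_{B(y,\eta_j)}g_j^p$. The argument for (6) then yields $\|\mathcal M_jJ_j\phi_j\|_{L_p}\le C\|g_j\|_{L_p}$, which is immediate for $p=\infty$. This proves (b). $\blacksquare$

## 3. Multiscale SVR approximation method for interval data

### 3.1 Interval data and the radius of information

Let $X\subset\mathbb S^n$ be any set of $M\ge1$ sites. At each $x\in X$ we are given a nonempty closed interval $I_x\subset\mathbb R$ with endpoints $y_x^-\le y_x^+$. An observation $y_x$ with tolerance $\delta_x$ corresponds to $y_x^\pm=y_x\pm\delta_x$, and then
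$$\operatorname{dist}(t,I_x)=|t-y_x|_{\delta_x}.$$
Single points and half-lines are allowed, so exact, censored and one-bit observations are included.

For a given Besov norm put
$$\mathcal F(L)=\{g:\|g\|_{B^\beta_{p,r}}\le L,\ g(x)\in I_x\text{ for all }x\in X\},\qquad \operatorname{rad}_q(L)=\inf_{u\in L_q}\sup_{g\in\mathcal F(L)}\|g-u\|_{L_q}.$$
The radius depends on the individual data set.

### 3.2 Multiscale algorithm with selection of sites

The algorithm has two parameters, $\mu\le1/4$ and $\nu\ge2$. Put $h_j=\eta_j/\nu$. Choose a maximal set of points at mutual distances at least $h_j$, and let $\mathcal B_j$ be the family of caps of radius $h_j$ centered at them. These caps cover the sphere with bounded overlap. We write $z_B$ and $h_B$ for the center and radius of a cap $B$.

**Algorithm 1** Multiscale SVR method on $\mathbb S^n$ with selection of sites

- **Input:** the intervals $I_x$, $x\in X$, and the number of levels $k$.
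- **Output:** $f_k=s_1+\dots+s_k$.

Set $f_0=0$. For $j=1,\dots,k$:

1. In each $B\in\mathcal B_j$ that meets $X$, choose one site maximizing $y_x^--f_{j-1}(x)$ and one maximizing $f_{j-1}(x)-y_x^+$. Let $X_j$ be the set of chosen sites.
2. Compute
$$s_j=\arg\min_{s\in H^\sigma(\mathbb S^n)}\Big\{\sum_{x\in X_j}\operatorname{dist}\big(f_{j-1}(x)+s(x),I_x\big)^2+\nu^{-2}\eta_j^{-n}\|s\|_{\Phi_j}^2\Big\}.$$
3. Set $f_j=f_{j-1}+s_j$.

The functional is strongly convex and differentiable. For $x\in X_j$, let $v_j(x)$ be the number for which $f_j(x)+v_j(x)$ is the point of $I_x$ nearest to $f_j(x)$. Put $v_j=0$ off $X_j$. The Euler equation reads
$$s_j=\nu^2\eta_j^n\sum_{x\in X_j}v_j(x)\Phi_j(\cdot,x). \tag{7}$$
A site is a *support vector* if $v_j(x)\ne0$ for some $j$. All other sites are absent from the expansion of $f_k$.

Every cap of radius $\eta_j$ contains at most $C\nu^n$ points of $X_j$. The dual of step 2 is a quadratic program with matrix $[W(|x-x'|/\eta_j)]_{x,x'\in X_j}+\nu^{-2}\mathrm{Id}$. This matrix has at most $C\nu^n$ nonzero entries per row, and its spectrum lies in $[\nu^{-2},C\nu^n]$. We shall only require $\eta_k\le M^{-1/n}$. For the smallest such $k$ there are $O(\log M)$ sweeps through the data, and the programs have $O(M)$ unknowns altogether.

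## 4. Pointwise multiscale analysis on $\mathbb S^n$

In this section we estimate the error at each point. Until the parameters are chosen in Theorem 7, $C$ is independent of $\mu$ and $\nu$, while $C_\nu$ may depend on $\nu$. We use the following hypotheses.

**Assumption 4**

- **A1** The kernel satisfies (2), and $0<\beta_0<\sigma-n/2$.
- **A2** The target satisfies $f(x)\in I_x$ for all $x\in X$.
- **A3** $f=\sum_{i\ge1}\phi_i$, where $\phi_i\in C^m(\mathbb S^n)$ and $\sum_i i\,\|J_i\phi_i\|_{L_\infty}<\infty$.

The smoothness of $f$ enters through the $j$-regular functions
$$b_j=\sum_{i\ge j}\mathcal M_jJ_i\phi_i,\qquad P_j=\sum_{i\le j}\mu^{\beta_0(j-i)}b_i,\qquad A_j=P_j+\sum_{i>j}\mathcal M_jb_i.$$
The data enter through the *gap* of a cap,
$$t(B)=\max\{t^+(B),t^-(B)\},\qquad t^\pm(B)=\min_{x\in X\cap B}|y_x^\pm-f(x)|,$$
where the minimum over the empty set is $\infty$. Thus $t(B)$ is the largest amount by which $f$ can be raised or lowered on $B$ without contradicting the data. Put
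$$T_j(z)=\max\{t(B):B\in\mathcal B_j,\ B\cap B(z,2\eta_j)\ne\emptyset\}.$$

Let $g_j=\phi_1+\dots+\phi_j$, so that $|f-g_j|\le b_j$. The smoothed errors before and after level $j$ are
$$u_j=g_j-f_{j-1},\qquad u_j'=g_j-f_j=u_j-s_j.$$
Let $V_j(x)=\operatorname{dist}(f_{j-1}(x),I_x)$ on $X$, and $V_j=0$ elsewhere. The recursion will be stated for the $j$-regular function
$$E_j=\mathcal M_j\big(O_j(u_j;\cdot)+V_j\big)+b_j.$$
It measures the oscillation of the error and the violation of the data. Unlike the error itself, these can be small where the data are uninformative.

We first localize the minimizing property of $s_j$.

**Lemma 5** *Let $z\in\mathbb S^n$, and let $w$ be the weight of Lemma 2 for $\eta=\eta_j$. For $\psi\in H^\sigma(\mathbb S^n)$ put $d(x)=\operatorname{dist}(f_{j-1}(x)+\psi(x),I_x)$. Then*
$$N_j(s_j;z)+\nu|v_j(z)|\le C\eta_j^{-n/2}\|w\psi\|_{\Phi_j}+C\nu\Big(\sum_{x\in X_j}w(x)^2d(x)^2\Big)^{1/2}.$$

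**Proof** For $x\in X_j$ and every $y\in I_x$, the definition of $v_j$ gives $v_j(x)(y-f_j(x))\ge v_j(x)^2$. Taking $y$ nearest to $f_{j-1}(x)+\psi(x)$, we obtain
$$v_j(\psi-s_j)\ge v_j^2-|v_j|d\ge\tfrac12(v_j^2-d^2)\qquad\text{on }X_j.$$
By (7) and the reproducing property,
$$\langle s_j^w,w\psi-ws_j\rangle_{\Phi_j}=\nu^2\eta_j^n\sum_{X_j}w^2v_j(\psi-s_j)\ge\tfrac12\nu^2\eta_j^n\sum_{X_j}w^2(v_j^2-d^2).$$
Lemma 2 gives $\langle s_j^w,ws_j\rangle_{\Phi_j}\ge\frac12\|s_j^w\|_{\Phi_j}^2$. Also $\langle s_j^w,w\psi\rangle_{\Phi_j}\le\frac14\|s_j^w\|^2_{\Phi_j}+\|w\psi\|^2_{\Phi_j}$. Hence
$$\tfrac14\|s_j^w\|_{\Phi_j}^2+\tfrac12\nu^2\eta_j^n\sum_{X_j}w^2v_j^2\le\|w\psi\|_{\Phi_j}^2+\tfrac12\nu^2\eta_j^n\sum_{X_j}w^2d^2.$$
Finally, $w(z)=1$. By (4) with the multiplier $\chi_{z,\eta_j}/w$, and by Lemma 2,
$$\eta_j^{n/2}N_j(s_j;z)\le C\|ws_j\|_{\Phi_j}\le C\|s_j^w\|_{\Phi_j}.\qquad\blacksquare$$

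**Lemma 6** *Under Assumption 4, with $\epsilon_2(\nu)=1/\nu+\omega(2/\nu)$, we have*
$$N_j(s_j;\cdot)+O_j(u_j';\cdot)+\nu|v_j|\le CE_j+C_\nu b_j, \tag{8}$$
$$V_{j+1}\le C\epsilon_2(\nu)E_j+C_\nu b_j, \tag{9}$$
$$|u_j'|\le t(B)+C\epsilon_2(\nu)E_j+C_\nu b_j\quad\text{on each }B\in\mathcal B_j. \tag{10}$$

**Proof** We apply Lemma 5 to a truncation of $u_j$. Take a maximal $\eta_j/2$-separated set $\{z_l\}$. Normalizing the functions $\chi_{z_l,\eta_j/2}$ gives a nonnegative partition of unity $\{\theta_l\}$, with $\theta_l$ supported in $B(z_l,\eta_j)$ and $J_j\theta_l\le C$. Let $\kappa_l=\sup_{B(z_l,\eta_j)}V_j$ and
$$\psi_l=\begin{cases}u_j,&|u_j(z_l)|\le\kappa_l+O_j(u_j;z_l),\\ \kappa_l\operatorname{sgn}u_j(z_l),&\text{otherwise.}\end{cases}$$
In both cases (5) gives $N_j(\psi_l;z_l)\le CE_j(z_l)$.

We claim that
$$\operatorname{dist}(f_{j-1}(x)+\psi_l(x),I_x)\le b_j(x),\qquad x\in X\cap B(z_l,\eta_j).$$
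In the first case $f_{j-1}+\psi_l=g_j$, and the claim follows from A2. In the second case suppose $u_j(z_l)>0$, the other sign being symmetric. By (5), $u_j\ge\kappa_l$ on $B(z_l,\eta_j)$. Thus
$$y_x^-\le f_{j-1}(x)+\kappa_l\le g_j(x)\le y_x^++b_j(x),$$
which proves the claim.

The distance to an interval is convex, so $\psi=\sum_l\theta_l\psi_l$ has $d\le b_j$ on $X$. We now use (4), the $j$-regularity of $E_j$ and $b_j$, and the bound $w(x)\le C(1+|x-z|/\eta_j)^{-2m}$. They give
$$\eta_j^{-n/2}\|w\psi\|_{\Phi_j}\le C\sum_lw(z_l)N_j(\psi_l;z_l)\le CE_j(z),\qquad \sum_{X_j}w^2d^2\le C\nu^nb_j(z)^2.$$
Lemma 5 bounds the first and third terms of (8). The second is at most $O_j(u_j;\cdot)+CN_j(s_j;\cdot)$.

Next, let $x\in X\cap B$ with $B\in\mathcal B_j$, and let $x^*$ be the site chosen in $B$ to maximize $y^--f_{j-1}$. Then
$$y_x^--f_j(x)\le y_{x^*}^--f_{j-1}(x^*)-s_j(x)\le|v_j(x^*)|+|s_j(x^*)-s_j(x)|.$$
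The other site chosen in $B$ gives the corresponding bound for $f_j(x)-y_x^+$. Since $|x-x^*|<2\eta_j/\nu$, estimate (9) follows from (5), (8) and $j$-regularity.

For (10) we may assume $t(B)<\infty$. Let $z\in B$, and let $x\in X\cap B$ attain $t^-(B)$. Then
$$u_j'(x)\le b_j(x)+f(x)-f_j(x)\le b_j(x)+t(B)+V_{j+1}(x).$$
Moreover, $|u_j'(z)-u_j'(x)|\le\omega(2/\nu)O_j(u_j';z)$. Thus (8) and (9) bound $u_j'(z)$ from above as required. A site attaining $t^+(B)$ gives the bound from below. $\blacksquare$

**Theorem 7** *There is $\mu_0>0$, and for each $\mu\le\mu_0$ there is $\nu_0(\mu)$, determined by $W$, $n$ and $\beta_0$, with the following property. If $\nu\ge\nu_0(\mu)$ and Assumption 4 holds, then $E_1\le Cb_1$ and*
$$E_{j+1}\le\mathcal M_{j+1}\min\Big\{\tfrac12E_j,\ \tfrac12\mu^{\beta_0}E_j+CT_j\Big\}+C_\nu b_j. \tag{11}$$

**Proof** The first assertion follows from $u_1=\phi_1$, (4) and $V_1\le|f|\le b_1$.

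By Lemma 1(b) and (8),
$$O_{j+1}(u_j';\cdot)\le C\epsilon_1(\mu)E_j+C_\nu b_j.$$
By Lemma 1(a), (5), (8) and (10), we also have
$$
\begin{aligned}
O_{j+1}(u_j';z)&\le C\sup_{B(z,2\eta_j)}|u_j'|+C\mu^{\sigma-n/2}O_j(u_j';z)\\
&\le CT_j(z)+C\big(\epsilon_2(\nu)+\mu^{\sigma-n/2}\big)E_j(z)+C_\nu b_j(z).
\end{aligned}
$$
Now $u_{j+1}=u_j'+\phi_{j+1}$, and $O_{j+1}(\phi_{j+1};\cdot)\le Cb_j$ by (4). Adding (9), we see that $O_{j+1}(u_{j+1};\cdot)+V_{j+1}$ is at most
$$\min\Big\{C\big(\epsilon_1(\mu)+\epsilon_2(\nu)\big)E_j,\ C\big(\mu^{\sigma-n/2}+\epsilon_2(\nu)\big)E_j+CT_j\Big\}+C_\nu b_j.$$
Take $\mu$ so small that $C\epsilon_1(\mu)\le1/4$ and $C\mu^{\sigma-n/2}\le\mu^{\beta_0}/4$. Then take $\nu$ so large that $C\epsilon_2(\nu)\le\mu^{\beta_0}/4$. Applying $\mathcal M_{j+1}$ and adding $b_{j+1}\le b_j$ gives (11). $\blacksquare$

From now on $\mu$ and $\nu$ are fixed as in Theorem 7, and constants may depend on them.

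**Theorem 8** *Under Assumption 4, for every $k\ge1$ and $z\in\mathbb S^n$,*
$$|f(z)-f_k(z)|\le C\max_{j\le k}\max_{B\in\mathcal B_j}\frac{\min\{t(B),A_j(z_B)\}}{(1+|z-z_B|/h_j)^m}+CA_k(z). \tag{12}$$

**Proof** Put $G_0=0$ and $G_j=\max_{i\le j}\mathcal M_i\min\{T_i,A_i\}$, which is $j$-regular. We first show that
$$E_j\le K(P_j+G_{j-1}) \tag{13}$$
for a sufficiently large constant $K$. This holds for $j=1$.

Assume (13) for $j$. Since $\mu^{\beta_0}P_j\le P_{j+1}$, the minimum in (11) is at most
$$\tfrac K2G_{j-1}+\tfrac K2P_{j+1}+\min\{\tfrac K2P_j,\,CT_j\}\le KG_j+\tfrac K2P_{j+1},$$
provided $K\ge2C$. The right side is $(j+1)$-regular. The last term of (11) is at most $C_\nu\mu^{-\beta_0}P_{j+1}\le\frac K2P_{j+1}$ for large $K$. This proves (13) for $j+1$.

Inequality (11) also gives $E_{j+1}\le\frac12E_j+Cb_j$, whatever the gaps are. Hence, by (8) and (13),
$$\sum_{l=j}^k|s_l|\le C\sum_{l=j}^kE_l\le CE_j+C\sum_{l\ge j}b_l\le C(A_j+G_{j-1}).$$
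We insert this in the identities $f-f_k=f-\sum_{l\le k}s_l$ and $f-f_k=(f-g_j)+u_j'-\sum_{j<l\le k}s_l$. With (10) and (13), we obtain
$$|f-f_k|\le CA_1,\qquad |f-f_k|\le T_j+C(A_j+G_k),\quad 1\le j\le k. \tag{14}$$

Observe that $A_j\le CA_{j+1}$, because $\mathcal M_j\le\mu^{-m}\mathcal M_{j+1}$. Fix $z$, and suppose there is a first $j\le k$ with $T_j(z)\ge A_j(z)$. Then $A_j(z)\le G_k(z)$. Use the first estimate in (14) if $j=1$, and the second at level $j-1$ otherwise. In both cases $|f(z)-f_k(z)|\le CG_k(z)$. If there is no such $j$, then (14) at level $k$ gives the bound $C(A_k(z)+G_k(z))$.

Finally, $T_j(y)=t(B)$ for some $B\in\mathcal B_j$ with $|y-z_B|\le3\eta_j$, and then $A_j(y)\le4^mA_j(z_B)$. Thus $G_k(z)$ is bounded by the first term of (12). $\blacksquare$

## 5. Instance optimality for Besov functions on $\mathbb S^n$

We now show that the right side of (12) is bounded by the ambiguity in the data. Throughout this section $1\le p,q,r\le\infty$ and $n/p<\beta<\beta_0$. Constants may depend on these indices.

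**Lemma 9** *Let $f\in\mathcal F(L)$. For $B\in\bigcup_j\mathcal B_j$, let $0\le H(B)\le t(B)$ be real numbers, finitely many of them nonzero, such that*
$$\Big\|\Big(\sum_{B\in\mathcal B_j}H(B)\mathbf 1_B\Big)_j\Big\|_*\le L.$$
*Then $H^*(z)=\max_BH(B)(1+|z-z_B|/h_B)^{-m}$ satisfies $\|H^*\|_{L_q}\le C\operatorname{rad}_q(2L)$.*

**Proof** Split the caps into those with $H(B)\le t^+(B)$ and the others, for which $H(B)\le t^-(B)$. The two families are treated in the same way with opposite signs, so we consider the first. At the cost of a factor $2$, round each nonzero $H(B)$ down to a power of $2$.

For each $i\in\mathbb Z$, go through the caps with $H(B)=2^i$ in order of decreasing radius, and keep those that are disjoint from the ones already kept. Call the resulting family $\mathcal C_i$. Each cap $B$ with $H(B)=2^i$ meets some $B'\in\mathcal C_i$ with $h_{B'}\ge h_B$. For this cap,
$$1+|z-z_{B'}|/h_{B'}\le3(1+|z-z_B|/h_B).$$
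Define
$$\psi=\sum_i2^i\sum_{B\in\mathcal C_i}\chi_{z_B,h_B/2}.$$
Since $m>n$ and the summands are nonnegative, for $q<\infty$ we have
$$\|H^*\|_{L_q}^q\le C\sum_i2^{iq}\sum_{B\in\mathcal C_i}h_B^n\le C\|\psi\|_{L_q}^q.$$
For $q=\infty$ the inequality $\|H^*\|_{L_\infty}\le\|\psi\|_{L_\infty}$ is immediate.

The bump belonging to $B$ is supported in $B$, and a site lies in at most one cap of each $\mathcal C_i$. Summing a geometric series gives
$$0\le\psi(x)\le2\max_{B\ni x}H(B)\le2(y_x^+-f(x)),\qquad x\in X.$$
Grouping the bumps by level and using Lemma 3(a), we also get $\|\psi\|_{B^\beta_{p,r}}\le CL$. For a small constant $c$, both $f$ and $f+c\psi$ therefore belong to $\mathcal F(2L)$. Hence $c\|\psi\|_{L_q}\le2\operatorname{rad}_q(2L)$. $\blacksquare$

**Theorem 10** *Let the kernel satisfy (2), let $0<\beta_0<\sigma-n/2$, and fix $\mu,\nu$ as in Theorem 7. Let $X$ be any set of $M$ sites, let $I_x$ be any nonempty closed intervals, and run Algorithm 1 for any number $k$ of levels with $\eta_k\le M^{-1/n}$. Then, for all $1\le p,q,r\le\infty$, $n/p<\beta<\beta_0$ and $L>0$,*
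$$\|f-f_k\|_{L_q(\mathbb S^n)}\le C\operatorname{rad}_q(2L)\qquad\text{for every }f\in\mathcal F(L).$$
*The constant $C$ is independent of $X$, the intervals, $k$ and $L$.*

**Proof** Decompose $f$ as in Lemma 3(b). By (6), $\|J_i\phi_i\|_{L_\infty}\le CL\eta_i^{\beta-n/p}$, so Assumption 4 holds. Again by (6),
$$\eta_j^{-\beta}\|b_j\|_{L_p}\le C\sum_{i\ge j}\mu^{(\beta-n/p)(i-j)}\,\eta_i^{-\beta}\|\mathcal M_iJ_i\phi_i\|_{L_p},$$
$$\eta_j^{-\beta}\|A_j\|_{L_p}\le\sum_{i\le j}\mu^{(\beta_0-\beta)(j-i)}\eta_i^{-\beta}\|b_i\|_{L_p}+C\sum_{i>j}\mu^{(\beta-n/p)(i-j)}\eta_i^{-\beta}\|b_i\|_{L_p}.$$
Young's inequality for sequences gives the first of the estimates
$$\|(A_j)\|_*\le CL,\qquad \|A_j\|_{L_q}\le CL\eta_j^{\beta'},\quad \beta'=\beta-n(1/p-1/q)_+>0. \tag{15}$$
The second follows from the first by Hölder's inequality and (6).

For $B\in\mathcal B_j$ with $j\le k$, put $H(B)=c\min\{t(B),A_j(z_B)\}$, and put $H=0$ on the other caps. Bounded overlap and $j$-regularity give $\sum_{B\in\mathcal B_j}H(B)\mathbf 1_B\le cCA_j$. For small $c$, Lemma 9 applies by (15). It bounds the $L_q$ norm of the first term of (12) by $C\operatorname{rad}_q(2L)$.

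It remains to bound $\|A_k\|_{L_q}$. Each site lies in at most $C_0$ caps of any one level. Let $j$ be the first level with $\#\mathcal B_j\ge2C_0M$. Then $\eta_j\ge cM^{-1/n}\ge c\eta_k$. At least half of the caps in $\mathcal B_j$ contain no site, and these have infinite gap.

If $q\le p$, put $H=cL\eta_j^\beta$ on all these empty caps. If $q>p$, put $H=cL\eta_j^{\beta-n/p}$ on one of them. Put $H=0$ elsewhere. In both cases Lemma 9 gives $L\eta_j^{\beta'}\le C\operatorname{rad}_q(2L)$. By (15), $\|A_k\|_{L_q}\le C\operatorname{rad}_q(2L)$. $\blacksquare$

**Remark 11** The same proof allows any fixed factor greater than $1$ in place of $2$. No method achieves the factor $1$ for all spaces at once. Indeed, take one exact nonzero observation, the space $H^\beta$ with its Hilbert norm, and the smallest admissible $L$. Then $\mathcal F(L)$ consists of a single multiple of the reproducing kernel, and this function changes with $\beta$.

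**Remark 12** Suppose that all intervals have length at most $2\delta$, and let $h_X=\sup_z\min_{x\in X}|z-x|$ be the mesh norm. Then $t(B)\le2\delta$ whenever $h_B>h_X$. Bounding the other levels in (12) by $A_j$ and using (15), we obtain, under the hypotheses of Theorem 10,
$$\|f-f_k\|_{L_q}\le C(\delta+Lh_X^{\beta'}).$$
So the usual worst-case estimate follows for $n/p<\beta<\beta_0$, with no loss in the exponent and no separation of the sites. This range is smaller than the range $n/2<\beta\le\sigma$ of the $L_2$ theory, so a given smoothness calls for a smoother kernel here.

**Remark 13** The algorithm of Zhong et al. (2019) does not satisfy (1). Run it with disjoint quasi-uniform sets $X_1,\dots,X_k$, cut-off $\delta$ and no discarding. Let $f\equiv\delta$. Let $y_x=0$ except on a quasi-uniform subset $Y\subset X_k$ with about $(\#X_k)^{1/2}$ points, where $y_x=2\delta$.

The first $k-1$ corrections vanish. For large $k$, the function $\delta\sum_{x\in Y}\chi_{x,\eta_k}$ has zero loss at the last level, where $\eta_k\asymp(\#X_k)^{-1/n}$ is the last support radius. Hence
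$$\|s_k\|_{L_2}\le C\|s_k\|_{\Phi_k}\le C\delta(\#Y\,\eta_k^n)^{1/2}\to0,$$
and the error stays of order $\delta$. However, any function that agrees with these data is at least $\delta$ on $Y$ and at most $\delta$ at the other sites. Both sets become dense, and bounded sets in $B^\beta_{p,r}$ are equicontinuous, so the radius tends to zero.

## 6. Applications

The preceding estimates hold for every noise. To obtain rates in a particular model, one only has to estimate the gaps. In this section $\|f\|_{B^\beta_{\infty,\infty}}\le L$, $0<\beta<\beta_0$, $I_x=[y_x-\delta,y_x+\delta]$ and $\eta_k\le M^{-1/n}$. By (15), $A_j\le CL\eta_j^\beta$.

### 6.1 Rounded observations

**Corollary 14** *Let $\beta>1$, and let $y_x$ be a multiple of $2\delta$ nearest to $f(x)$. If the oscillation of $f$ exceeds $2\delta$ on every cap of radius $\rho$, then*
$$\|f-f_k\|_{L_\infty}\le CL(\rho^\beta+h_X).$$

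**Proof** Since $\beta>1$, $f$ changes by at most $\lambda=CLh_X$ over a distance $h_X$. We claim that $t(B)\le3\lambda$ whenever $h_B\ge\rho+h_X$. This is clear if $3\lambda\ge2\delta$.

Otherwise, note that $f$ takes every value modulo $2\delta$ on $B(z_B,\rho)$. Choose a point there at which $f\equiv\delta-2\lambda$. A nearest site $x$ lies in $B$ and satisfies $y_x^+-f(x)\le3\lambda$. The value $-\delta+2\lambda$ gives the same bound for $t^-(B)$.

On the remaining levels $A_j\le CL(\rho+h_X)^\beta$. Also $A_k\le CLM^{-\beta/n}\le CLh_X^\beta$. Now apply (12). $\blacksquare$

If $\beta>2$ and all critical points of $f$ are nondegenerate, the oscillation on caps of radius $\rho\le1$ is at least $c_f\rho^2$. For small $\delta$ the error is then at most $C_f(\delta^{\beta/2}+h_X)$. For sufficiently dense sites this is of smaller order than the rounding error, although nothing in the data is random.

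### 6.2 Noisy observations and data compression

Let $y_x=f(x)+\xi_x$, where the $\xi_x\in[-\delta,\delta]$ are independent. Assume that, for some $a>0$, some $\kappa\ge1$ and both signs,
$$\kappa^{-1}(\tau/\delta)^a\le\mathbb P(\delta\pm\xi_x\le\tau)\le\kappa(\tau/\delta)^a,\qquad0\le\tau\le\delta. \tag{16}$$
The errors need not be centered. Uniform noise, which is used in the experiments of Zhong et al. (2019), has $a=1$.

**Corollary 15** *Assume (16), $h_X\le\kappa M^{-1/n}$ and $LM^{-\beta/n}\le\delta\le L$. Put $\ell=(\delta^a/(ML^a))^{1/(a\beta+n)}$. Then, for $1\le q<\infty$,*
$$\big(\mathbb E\|f-f_k\|_{L_q}^q\big)^{1/q}\le CL\ell^\beta,\qquad \mathbb E\,\#\{\text{support vectors}\}\le C\ell^{-n},$$
*where $C$ may also depend on $a$ and $\kappa$.*

**Proof** We have $M^{-1/n}\le\ell\le1$ and $R:=L\ell^\beta=\delta(M\ell^n)^{-1/a}$. Call level $j$ *coarse* if $h_j\ge C_1\ell$. For a large constant $C_1$, every cap of a coarse level contains at least $cMh_j^n$ sites, even after any one site is deleted. By (16),
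$$\mathbb P(t(B)>\tau)\le2\exp\big(-cMh_j^n(\tau/\delta)^a\big),\qquad 0\le\tau\le\delta.$$
Since also $t(B)\le2\delta$, it follows that $(\mathbb E\,t(B)^{q'})^{1/q'}\le CR(\ell/h_j)^{n/a}$ for each fixed $q'\ge1$. By Minkowski's inequality,
$$Y(z)=\sum_{j\text{ coarse}}\ \sum_{B\in\mathcal B_j}t(B)(1+|z-z_B|/h_j)^{-m}$$
satisfies $(\mathbb E\,Y(z)^{q'})^{1/q'}\le CR$. The same holds for the function $Y_x\ge Y$ obtained by omitting the site $x$ from all gaps.

On the other levels $A_j\le CR$. Thus (12) gives $|f-f_j|\le C(R+Y)$ for every level $j$ that is not coarse. This includes $j=k$ and proves the error estimate.

The coarse levels use at most $C\ell^{-n}$ sites. If $v_j(x)\ne0$ at any other level, then $|y_x-f_j(x)|>\delta$, and so
$$\delta-|\xi_x|\le C(R+Y_x(x)).$$
The right side does not involve $j$ and is independent of $\xi_x$. By (16), this event has probability at most $C(R/\delta)^a=C/(M\ell^n)$. Summing over $x\in X$ completes the proof. $\blacksquare$

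For uniform noise of fixed size, the error is thus $O(M^{-\beta/(\beta+n)})$, compared with the rate $M^{-\beta/(2\beta+n)}$ of local averaging. The exponent is the one known from regression with irregular errors (see Jirak et al., 2014, for $n=1$). On average only $O(M^{n/(\beta+n)})$ sites appear in the expansion, although no threshold is applied.
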